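\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}

\begin{document}
\title{An Elementary Analysis of Boltzmann Q-Learning in \\ Two-Player Two-Action Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents who learn a two-action game by Boltzmann $Q$-learning always settle at an interior rest point, and there are at most three such points. We give a short proof of this result of Kianercy and Galstyan. After one affine substitution, the dynamics of every game is that of a particle moving on a line with friction. A single energy function then yields convergence and stability, without the Poincar\'e--Bendixson theorem and without separating cooperative from competitive games. The number of rest points follows from the convexity of one explicit function. We also recover the classification of games that admit several rest points, with an exact condition for the boundary previously found numerically, and we correct a claim about equal exploration rates.
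\end{abstract}

\maketitle

\section{Introduction}

In reinforcement learning an agent estimates the value of each action from its rewards and gradually favors the better ones. When two such agents play against each other, each is estimating a moving target, and their strategies need not settle. For $Q$-learning~\cite{Watkins} with Boltzmann action selection, the question can be put to a differential equation, the replicator system with an added exploration term~\cite{Sato,Tuyls}. Its interior rest points are the logit quantal response equilibria of the game~\cite{McKelvey}.

Kianercy and Galstyan~\cite{KG} described this system for two players with two actions each. Their main result is that, at positive exploration rates, learning converges to one of at most three interior rest points, and that enough exploration leaves a single, globally stable one. They also determined which games can have several rest points. Remarkably, some of those games have only one Nash equilibrium (NE).

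Two routes to convergence are known. The first, indicated in Ref.~\cite{KG} and made rigorous by Yang, Piliouras and Basanta~\cite{Yang}, starts from the contraction of area; see Ref.~\cite{Benaim} for the same idea in fictitious play. This route depends on the topology of planar flows: one classifies the possible limit sets by Poincar\'e--Bendixson theory, and then excludes closed orbits and loops of connecting orbits. The second route uses Lyapunov functions, one for weighted potential games~\cite{LP} and a different one for weighted zero-sum games~\cite{LPS}, as had been done for perturbed best response dynamics~\cite{HH}. The rest points themselves have been studied through tangent lines to a composition of two logistic curves~\cite{KG}, and by following solution branches as the temperatures vary~\cite{Yang}; see also Ref.~\cite{Dagsvik}.

Here we replace these arguments by three short calculations. Two partial derivatives show that one energy function decreases in every game. One more derivative counts the rest points. Finally, the condition for a saddle splits into one factor per agent, and this classifies the games. Apart from one-variable calculus, we use only linearization and the basic properties of limit sets. The form of our energy is not new: Seung, Richardson, Lagarias and Hopfield~\cite{Seung} used dissipative Hamiltonians of this type for neural networks with symmetric and antisymmetric couplings. Our observation is that with two actions the force depends on one variable, so it has a potential whatever the payoffs are.

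Section~\ref{sec:dyn} states the main theorem and proves convergence. Section~\ref{sec:rest} treats the number and stability of the rest points and states the classification, which is proved in the two appendices. Section~\ref{sec:ex} works through some examples, and Section~\ref{sec:disc} concludes.

\section{Dynamics of Boltzmann Learners}
\label{sec:dyn}

\subsection{Learning in two-action games}

Let $a_{ij}$ be the reward of the first agent for playing $i$ against $j$, and let $b_{ij}$ be the same for the second agent. Denote by $x$ and $y$ their probabilities of playing action $1$. The first agent updates its values by $\dot Q_i=\alpha(r_i-Q_i)$, where $r_i$ is the expected reward of action $i$, and plays $i$ with probability proportional to $e^{Q_i/T_X}$. The second agent does likewise, with learning rate $\beta$ and exploration rate, or temperature, $T_Y$.

Write
\[
\sigma(s)=\frac{1}{1+e^{-s}},\qquad \ell(z)=\sigma^{-1}(z)=\ln\frac{z}{1-z}.
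\]
Then $u=\ell(x)=(Q_1-Q_2)/T_X$ and $v=\ell(y)$ satisfy
\begin{equation}
\dot u=\alpha\,(ay+b-u),\qquad \dot v=\beta\,(cx+d-v),
\label{eq:uv}
\end{equation}
where, in the notation of Ref.~\cite{KG},
\begin{align*}
a&=\frac{a_{11}-a_{12}-a_{21}+a_{22}}{T_X}, & b&=\frac{a_{12}-a_{22}}{T_X},\\
c&=\frac{b_{11}-b_{12}-b_{21}+b_{22}}{T_Y}, & d&=\frac{b_{12}-b_{22}}{T_Y}.
\end{align*}
The replicator system with exploration is the case $\alpha=T_X$, $\beta=T_Y$, while the two-action equations printed in Ref.~\cite{KG} have $\alpha=\beta=1$. We allow any $\alpha,\beta>0$. All trajectories and rest points below are interior, $0<x,y<1$.

\begin{theorem}
\label{thm:main}
For every game and all $T_X,T_Y>0$:

(i) Every trajectory converges to a rest point.

(ii) There are one, two or three rest points. If $ac\le 16$, there is exactly one.

(iii) A unique rest point is globally asymptotically stable. If there are two, one is asymptotically stable and the other is unstable. If there are three, the outer two are asymptotically stable and the middle one is a saddle.
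\end{theorem}

For a fixed game, $ac$ is proportional to $1/(T_XT_Y)$. So the theorem gives a critical level of exploration above which there is a single, globally stable rest point.

The whole proof is organized around the function
\begin{equation}
R(z)=\ell(z)-d-c\,\sigma(az+b),\qquad 0<z<1.
\label{eq:R}
\end{equation}
By Eq.~\ref{eq:uv}, $(x,y)$ is a rest point exactly when $x=\sigma(ay+b)$ and $R(y)=0$.

\subsection{Exploration acts as friction}
\label{sec:friction}

If $a=0$, then $u\to b$, hence $v\to c\,\sigma(b)+d$, and the Jacobian has eigenvalues $-\alpha,-\beta$. Theorem~\ref{thm:main} holds in this case, so we assume $a\ne0$ and put $z=(u-b)/a$. The first of Eqs.~\ref{eq:uv} becomes
\begin{equation}
\dot z=\alpha\,(y-z).
\label{eq:z}
\end{equation}
Thus $z$ is the first agent's running average of the opponent's play. Since $v$ relaxes toward the bounded quantity $cx+d$, it is bounded, and $y$ stays in a compact subinterval of $(0,1)$. By Eq.~\ref{eq:z}, $z$ eventually does too. Every trajectory therefore enters, and remains in, a compact subset of the forward invariant strip $0<z<1$. There the second of Eqs.~\ref{eq:uv} reads
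\begin{equation}
\dot v=-\beta R(z)-\beta\,[v-\ell(z)].
\label{eq:v}
\end{equation}

Define the energy
\begin{equation}
E(z,v)=\alpha\int_{\ell(z)}^{v}[\sigma(s)-z]\,ds+\beta\int_{1/2}^{z}R(s)\,ds .
\label{eq:E}
\end{equation}
The integrand of the first term vanishes at its lower limit, so
\begin{align*}
\partial_vE&=\alpha\,(y-z)=\dot z,\\
\partial_zE&=\beta R(z)-\alpha\,[v-\ell(z)]\\
&=-\dot v-(\alpha+\beta)\,[v-\ell(z)].
\end{align*}
These are Hamilton's equations with friction, for position $z$ and momentum $v$. In $\dot E=\dot z\,\partial_zE+\dot v\,\partial_vE$ the terms $\dot z\dot v$ cancel, leaving
\begin{equation}
\dot E=-\alpha(\alpha+\beta)\,(y-z)\,[\ell(y)-\ell(z)]\le 0 .
\label{eq:dE}
\end{equation}
Because $\ell$ is strictly increasing, equality holds only when $y=z$.

Convergence now follows by LaSalle's argument~\cite{LaSalle}. The limit set of a trajectory is nonempty, connected and invariant, and $E$ is constant on it. Any solution inside it has $y=z$ at all times, by Eq.~\ref{eq:dE}. Then $z$ is constant by Eq.~\ref{eq:z}, and so is $y$. Hence the limit set consists of rest points. These are finite in number, as Section~\ref{sec:gen} shows directly from Eq.~\ref{eq:R}, so the limit set is a single point. This proves part (i).

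\section{Structure of the Interior Rest Points}
\label{sec:rest}

\subsection{Symmetric rest points}

As a first illustration, take $a=c$ and $b=d$. A rest point with $x=y$ solves $\ell(x)-ax=b$. For $a\le4$ the left side is strictly increasing. For $a>4$ it rises, falls and rises again, turning at $x_\pm=\frac12(1\pm\sqrt{1-4/a})$. There are then three solutions precisely when
\[
\ell(x_+)-ax_+<b<\ell(x_-)-ax_- .
\]
This is the region found in Ref.~\cite{KG}, with its cusp at $(a,b)=(4,-2)$. We next show that $R$ has one of the same two shapes in every game.

\subsection{Arbitrary games}
\label{sec:gen}

The function $R$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Since $\sigma'(s)=1/(2+2\cosh s)$, we have
\[
R'(z)=\frac{1}{z(1-z)}-\frac{ac}{2+2\cosh(az+b)},
\]
which has the same sign as
\begin{equation}
P(z)=2+2\cosh(az+b)-ac\,z(1-z).
\label{eq:P}
\end{equation}
If $ac\le16$, then $P>0$ except possibly at $z=\frac12$. So $R$ is strictly increasing and has one zero.

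If $ac>16$, then $P$ is \emph{strictly convex}, and it is positive at $0$ and $1$. Either $P>0$ except at one point at most, and $R$ again has one zero, or $P$ is negative on exactly one interval $(z_-,z_+)$. In the latter case $R$ rises, falls and rises again. It has three zeros if $R(z_-)>0>R(z_+)$, two if $R(z_-)$ or $R(z_+)$ vanishes, and one otherwise. This proves part (ii). The equations $R(z_\pm)=0$ locate the bifurcations, and all three counts occur, since changing $d$ merely shifts $R$.

At a rest point $(x,y)$ we have
\begin{equation}
R'(y)=\frac{1-S}{y(1-y)},\qquad S=ac\,x(1-x)\,y(1-y).
\label{eq:S}
\end{equation}
The shape of $R$ thus gives a test that we use repeatedly:
\begin{quote}
$(\ast)$ There are three rest points if and only if some rest point has $S>1$. If every rest point has $S<1$, there is only one.
\end{quote}

\paragraph*{Stability.}
The first term of $E$ is nonnegative and vanishes only on the curve $v=\ell(z)$, which contains the rest points. Suppose that $R$ passes from negative to positive at a zero. The corresponding rest point is then a strict local minimum of $E$, so nearby trajectories stay nearby, and by part (i) they converge to it. At any other zero, there are arbitrarily close points $(z,\ell(z))$ of lower energy. Their trajectories must converge to a different rest point, so this one is unstable.

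Now $R$ passes from negative to positive at a unique zero, at exactly one of two zeros, and at the outer two of three. At the middle one of three, the Jacobian of Eq.~\ref{eq:uv} has determinant $\alpha\beta(1-S)<0$, so that point is a saddle. Together with part (i), this proves part (iii) and completes the proof of Theorem~\ref{thm:main}.

\subsection{Games that allow several rest points}

By Theorem~\ref{thm:main}, several rest points require $ac>0$. Relabeling one agent's actions changes the signs of both $a$ and $c$, so we take $a,c>0$. The ratios
\[
p=-b/a,\qquad q=-d/c
\]
depend only on the game. As the temperatures vary, $(a,c)$ ranges over all pairs of positive numbers, and the rest points solve
\begin{equation}
\ell(x)=a\,(y-p),\qquad \ell(y)=c\,(x-q).
\label{eq:pq}
\end{equation}

Exchanging the agents swaps $p$ and $q$. Relabeling the actions of both sends $(p,q)$ to $(1-p,1-q)$. We may therefore assume that either $0<p,q<1$ or $p\le0$. If the game has a single NE, we may even assume $p<0$ and $q\neq1$. Indeed, when $p,q\in[0,1]$ both $(0,0)$ and $(1,1)$ are NE, and when $p<0$, $q=1$, every point $(1,y)$ is a NE.

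Let $\psi(s)=s(1-s)\,\ell(s)$, and for $r>\frac12$ set
\begin{equation}
m(r)=\sup_{1/2<s<\min(r,1)}\ \frac{\psi(s)}{r-s}.
\label{eq:m}
\end{equation}
Letting $s\to r$ shows that $m(r)=\infty$ for $r\le1$. For $r>1$ the function $m$ is finite, positive and decreasing.

\begin{theorem}
\label{thm:class}
Let $a,c>0$.

(i) If $0<p,q<1$, there are three rest points whenever $T_X$ and $T_Y$ are both small. As $T_X,T_Y\to0$ they tend to the three NE $(0,0)$, $(q,p)$ and $(1,1)$.

(ii) If $p\le0$, there are several rest points at some temperatures if and only if
\begin{equation}
q>\tfrac12\quad\text{and}\quad m(q)\,m(1-p)>1 .
\label{eq:crit}
\end{equation}
In that case there are three at some temperatures.

(iii) If $p<0$ and $q\ne1$, there are constants $t_1,t_2,t_3>0$ such that the rest point is unique unless $t_1\le T_X\le t_2$ and $T_Y\le t_3$.
\end{theorem}

Parts (i) and (ii) are proved in Appendix~\ref{app:A}, and part (iii) in Appendix~\ref{app:B}. They give the phase diagram in Fig.~4 of Ref.~\cite{KG}. Several rest points are possible in the open unit square, in the stripe $p\le0$, $\frac12<q\le1$, in the part of the corner $p\le 0$, $q>1$ where $m(q)\,m(1-p)>1$, and in the images of these regions under the symmetries. The curved edge of the corner region, computed numerically in Ref.~\cite{KG}, is $m(q)\,m(1-p)=1$. Part (iii) says that in a game with a single NE the extra rest points live in a bounded range of temperatures, and are absent when both temperatures are small.

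\section{Examples}
\label{sec:ex}

We first run through the games considered in Ref.~\cite{KG}. Matching Pennies has $ac<0$, so it has one globally stable rest point at all temperatures. The Prisoner's Dilemma used there has $a,c>0$ and $p=q=2$. This is equivalent to $p=q=-1$, and Theorem~\ref{thm:class}(ii) gives the same conclusion. The Stag Hunt has $p=q=\frac25$, and the Hawk--Dove game has $(p,q)=(\frac23,\frac13)$ after one agent's actions are relabeled. Both have three rest points at low temperatures and one at high temperatures.

The game with $a,c>0$, $p=-0.1$ and $q=0.8$ has a single NE but lies in the stripe. Its extra rest points are easy to locate. For fixed $a$ and $T_Y\to0$, the ratio $R(z)/c$ tends to $q-\sigma(a(z-p))$. This limit passes from positive to negative inside $(0,1)$ when
\[
\frac{\ell(q)}{1-p}<a<\frac{\ell(q)}{|p|}.
\]
For each such $a$ there are three rest points once $T_Y$ is small.

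Finally, Ref.~\cite{KG} asserts that a game with a single NE has a single rest point whenever $T_X=T_Y$. This side claim is false, even for symmetric games. Take $T_X=T_Y=1$ and the Prisoner's Dilemma
\[
(a_{ij})=(b_{ij})=\begin{pmatrix}18&0\\35&1\end{pmatrix},
\]
in which the second action is strictly dominant. Here $a=c=-16$ and $b=d=-1$, so a symmetric rest point solves $\ell(x)+16x+1=0$. The left side equals $\frac73-\ln11<0$ at $x=\frac1{12}$ and is positive at $x=\frac12$. There is thus a solution between these values, and it has
\[
S=[16\,x(1-x)]^2>(11/9)^2>1 .
\]
By $(\ast)$ the game has three rest points.

\section{Discussion}
\label{sec:disc}

We have derived the convergence, the number and stability of the rest points, and the classification of games from the single function $R$. Its zeros are the rest points, and its integral is the potential in which the first agent's running average moves. The kinetic term of $E$ is $\alpha$ times the relative entropy of this average with respect to the opponent's current strategy. Coordination and competition differ only in the shape of the potential, which has one or two wells. This is why the proof of convergence does not depend on the sign of $ac$, and why degenerate rest points need no special treatment.

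The argument concerns the continuous-time limit. With finite learning steps, related algorithms can cycle or become chaotic even in two-action games~\cite{Pangallo}. We have also left aside the shapes of individual bifurcation diagrams, for which we refer to Refs.~\cite{KG,Yang,LP}. In particular, we do not claim that the number of rest points changes only once along a given path of temperatures.

\appendix

\section{Proof of the classification}
\label{app:A}

In terms of $p$ and $q$,
\begin{equation}
R(z)=\ell(z)+c\,[\,q-\sigma(a(z-p))\,].
\label{eq:Rpq}
\end{equation}

For part (i), fix $0<\epsilon<\frac12\min(p,1-p)$ and let $a,c\to\infty$. Then $R/c$ tends to $q>0$ at $z=\epsilon$ and $z=p-\epsilon$, and to $q-1<0$ at $z=p+\epsilon$ and $z=1-\epsilon$. So $R$ has a zero in each of $(0,\epsilon)$, $(p-\epsilon,p+\epsilon)$ and $(1-\epsilon,1)$, and by Theorem~\ref{thm:main} no others. As $\epsilon$ is arbitrary, the three values of $y$ tend to $0$, $p$ and $1$. By Eq.~\ref{eq:pq}, the corresponding values of $x$ tend to $0$, $q$ and $1$.

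For part (ii), let $p\le0$. By Eq.~\ref{eq:pq}, every rest point has $x>\frac12$. Following Ref.~\cite{Yang}, we solve Eq.~\ref{eq:pq} for $a$ and $c$ in terms of the rest point. For $x\ne q$, substituting into Eq.~\ref{eq:S} makes $S$ factorize:
\begin{equation}
S=\frac{\psi(x)}{x-q}\cdot\frac{\psi(y)}{y-p}.
\label{eq:factor}
\end{equation}

Suppose first that $q\le\frac12$. Then $x>q$, and so $y>\frac12$. For $\frac12<s<1$ we have $0<\psi(s)<s-\frac12$, because $\psi(\frac12)=0$ and $\psi'(s)=1-(2s-1)\ell(s)<1$. Both factors in Eq.~\ref{eq:factor} thus lie in $(0,1)$, and the rest point is unique by $(\ast)$.

Now suppose that $q>\frac12$. Every point of the rectangle
\[
\tfrac12<x<\min(q,1),\qquad 0<y<\tfrac12
\]
is a rest point at some temperatures, since Eq.~\ref{eq:pq} gives positive values of $a$ and $c$ there. Using $\psi(y)=-\psi(1-y)$, we can write
\[
S=\frac{\psi(x)}{q-x}\cdot\frac{\psi(1-y)}{(1-p)-(1-y)} .
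\]
The supremum of $S$ over the rectangle is therefore $m(q)\,m(1-p)$. If it exceeds $1$, then $(\ast)$ gives three rest points at some temperatures.

If it does not exceed $1$, then $m(q)$ is finite, so $q>1$. Eq.~\ref{eq:pq} now forces $y<\frac12$, so all rest points lie in the rectangle, and by $(\ast)$ there are never three. Nor can there be two. In that case $R$ would have one simple zero and one zero at a strict local extremum. Since $\partial R/\partial c>0$ by Eq.~\ref{eq:Rpq}, a small change of $c$ in the appropriate direction would split the latter and produce three.

\section{Range of the extra rest points}
\label{app:B}

We prove part (iii) of Theorem~\ref{thm:class}. Let $p<0$ and $q\ne1$. By part (ii) we may assume $q>\frac12$. At any rest point, Eq.~\ref{eq:pq} gives
\[
a\,|p|<\ell(x)<a\,(1+|p|).
\]
Hence $x\to\frac12$ as $a\to0$, and $x\to1$ as $a\to\infty$, uniformly in $c$. In both limits $\psi(x)\to0$ while $x$ stays away from $q$, so the first factor in Eq.~\ref{eq:factor} tends to zero. The second is at most $\sup|\psi|/|p|$ in absolute value. By $(\ast)$, the rest point is unique unless $a$ lies in some fixed interval $[a_1,a_2]\subset(0,\infty)$. For $a$ in that interval, Theorem~\ref{thm:main}(ii) gives uniqueness unless $c>16/a_2$. Since $a\propto1/T_X$ and $c\propto1/T_Y$, these are the required bounds.

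\begin{thebibliography}{99}

\bibitem{Watkins} C.~J.~C.~H. Watkins and P. Dayan, \emph{Q-learning}, Machine Learning \textbf{8}, 279 (1992).

\bibitem{Sato} Y. Sato and J.~P. Crutchfield, \emph{Coupled replicator equations for the dynamics of learning in multiagent systems}, Phys. Rev. E \textbf{67}, 015206 (2003).

\bibitem{Tuyls} K. Tuyls, K. Verbeeck, and T. Lenaerts, \emph{A selection-mutation model for Q-learning in multi-agent systems}, in Proceedings of AAMAS (2003).

\bibitem{McKelvey} R.~D. McKelvey and T.~R. Palfrey, \emph{Quantal response equilibria for normal form games}, Games Econ. Behav. \textbf{10}, 6 (1995).

\bibitem{KG} A. Kianercy and A. Galstyan, \emph{Dynamics of Boltzmann Q-learning in two-player two-action games}, Phys. Rev. E \textbf{85}, 041145 (2012); arXiv:1109.1528.

\bibitem{Yang} G. Yang, G. Piliouras, and D. Basanta, \emph{Bifurcation mechanism design: from optimal flat taxes to improved cancer treatments}, arXiv:1704.08754.

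\bibitem{Benaim} M. Bena\"im and M.~W. Hirsch, \emph{Mixed equilibria and dynamical systems arising from fictitious play in perturbed games}, Games Econ. Behav. \textbf{29}, 36 (1999).

\bibitem{LP} S. Leonardos and G. Piliouras, \emph{Exploration-exploitation in multi-agent learning: catastrophe theory meets game theory}, arXiv:2012.03083.

\bibitem{LPS} S. Leonardos, G. Piliouras, and K. Spendlove, \emph{Exploration-exploitation in multi-agent competition: convergence with bounded rationality}, arXiv:2106.12928.

\bibitem{HH} J. Hofbauer and E. Hopkins, \emph{Learning in perturbed asymmetric games}, Games Econ. Behav. \textbf{52}, 133 (2005).

\bibitem{Dagsvik} J.~K. Dagsvik, \emph{Equilibria in logit models of social interaction and quantal response equilibrium}, HERO working paper, University of Oslo.

\bibitem{Seung} H.~S. Seung, T.~J. Richardson, J.~C. Lagarias, and J.~J. Hopfield, \emph{Minimax and Hamiltonian dynamics of excitatory-inhibitory networks}, in Advances in Neural Information Processing Systems 10 (1998), p.~329.

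\bibitem{LaSalle} J.~P. LaSalle, \emph{Some extensions of Liapunov's second method}, IRE Trans. Circuit Theory \textbf{7}, 520 (1960).

\bibitem{Pangallo} M. Pangallo, J. Sanders, T. Galla, and J.~D. Farmer, \emph{Towards a taxonomy of learning dynamics in $2\times2$ games}, arXiv:1701.09043.

\end{thebibliography}

\end{document}
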